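\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D^n_{\geq 0}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Admissible Matrix Measures and Orthant-Monotonic Norms: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix measure~$\mu$ induced by a norm on~$\R^n$ is called admissible
if~$\mu(-D)\leq 0$ for every nonnegative diagonal matrix~$D$. Ofir and
Margaliot recently showed that this is equivalent to orthant-monotonicity of
the norm, to the formula~$\mu(D)=\max_i\{d_{ii}\}$ for diagonal~$D$, and to
the existence of a matrix whose measure stays negative under all nonnegative
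diagonal damping. We give a shorter and self-contained proof of their
theorem. It is a single cycle of four implications, and the main step is one
application of the triangle inequality. It needs no matrix exponentials, no
spectral bounds, and no earlier characterization of orthant-monotonic norms.
\end{abstract}

\begin{center} {\bf MSC classification numbers:} 15A60; 47A55.
\end{center}

\section{Introduction}

Consider the damped linear system
\[
\dot x=(A-D)x,
\]
where~$A\in\R^{n\times n}$ and~$D$ belongs to the set~$\DD$ of nonnegative
diagonal~$n\times n$ matrices. Damping can destroy stability. For instance,
$A=\begin{bmatrix}1&-2\\2&-2\end{bmatrix}$ is Hurwitz, but
$\det(A-\diag(0,d))=2-d$, so the damped system is unstable once~$d>2$.
If~$A-D$ is Hurwitz for all~$D\in\DD$ then~$A$ is said to be additively
$D$-stable~\cite{Cross,Kushel}. For reaction-diffusion equations, this
property excludes instability caused by diffusion.

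Wang and Li~\cite{WangLi} approached such questions through matrix measures.
A matrix measure~$\mu$ is \emph{admissible} if
\[
\mu(-D)\leq 0 \text{ for all } D\in\DD .
\]
For such a measure, the single inequality~$\mu(A)<0$ certifies that~$A$ is
additively $D$-stable.

Ofir and Margaliot~\cite{OM} identified the admissible measures as those
induced by orthant-monotonic norms, and gave two more equivalent conditions
(see Theorem~\ref{thm:main} below). They later applied this to the maximum
subset-sum norm~\cite{OM2}. Their proof, which is the only one that we know
of, consists of six implications. To recover orthant-monotonicity, it writes
a positive diagonal matrix as an exponential, applies the
bound~$\|\exp(B)\|\leq\exp(\mu(B))$, passes to singular diagonal matrices by
a limit, and then invokes a characterization due to
Funderlic~\cite{Funderlic}.

Here we prove the whole theorem from the definitions. The idea is the
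following. Suppose that~$y$ is obtained from~$z$ by stretching its
coordinates, that is,~$y=z+Dz$ with~$D\in\DD$. Then the damping field at~$z$
is~$-Dz=z-y$, so it points \emph{directly away from}~$y$. If~$y$ had a
smaller norm than~$z$, then moving from~$z$ in this direction would increase
the norm, and a strong enough damping would overcome any fixed matrix~$A$.

The estimate behind this picture is classical. It is the resolvent bound for
dissipative operators~\cite{LumerPhillips}; for versions in terms of matrix
measures see~\cite{DesoerHaneda} and~\cite[Lemma~22]{Davydov}. Our
contribution is to observe that for diagonal damping this bound is, up to a
limit, the definition of orthant-monotonicity. We derive the instance that we
need in two lines, so no cited result enters the proof.

Throughout,~$I_n$ is the identity matrix,~$e^k$ is its $k$th column,
and~$\abs(s)$ is the absolute value of a scalar~$s$. The symbol~$|\cdot|$
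denotes an arbitrary norm on~$\R^n$. Section~\ref{sec:prelim} recalls the
definitions. Section~\ref{sec:main} gives the proof and compares it with the
earlier one, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrix measures}

The norm~$|\cdot|$ induces the matrix norm~$\|B\|:=\max_{|x|=1}|Bx|$ and the
matrix measure
\begin{equation}\label{eq:mu}
\mu(B):=\lim_{h\to0^+}\frac{\|I_n+hB\|-1}{h}.
\end{equation}
The limit exists because~$h\mapsto\|I_n+hB\|$ is convex. The only property
of~$\mu$ that we use is the well-known shift rule
\begin{equation}\label{eq:shift}
\mu(B+cI_n)=\mu(B)+c \quad\text{for all } c\in\R .
\end{equation}
To verify it, take~$h>0$ small and let~$g:=h/(1+hc)$.
Then~$I_n+h(B+cI_n)=(1+hc)(I_n+gB)$, so
\[
\frac{\|I_n+h(B+cI_n)\|-1}{h}=\frac{\|I_n+gB\|-1}{g}+c,
\]
and~$g\to0^+$ as~$h\to0^+$.

\subsection{Orthant-monotonic norms}

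For~$x,y\in\R^n$, write~$x\preceq y$ if every~$x_i$ lies in the closed
interval with endpoints~$0$ and~$y_i$. Equivalently,~$x_iy_i\geq0$
and~$\abs(x_i)\leq\abs(y_i)$ for all~$i$. The norm is
\emph{orthant-monotonic}~\cite{Gries} if
\[
x\preceq y\implies |x|\leq|y| .
\]

\section{Main results}\label{sec:main}

\subsection{A direct proof of the characterization}

\begin{Theorem}[Ofir and Margaliot~\cite{OM}]\label{thm:main}
Let~$\mu$ be the matrix measure induced by a norm~$|\cdot|$ on~$\R^n$. Then
the following statements are equivalent:
\begin{enumerate}
\item the norm~$|\cdot|$ is orthant-monotonic;
\item $\mu(-D)\leq0$ for all~$D\in\DD$, that is,~$\mu$ is admissible;
\item $\mu(D)=\max_i\{d_{ii}\}$ for all~$D\in\DD$;
\item some~$A\in\R^{n\times n}$ satisfies~$\mu(A-D)<0$ for all~$D\in\DD$.
\end{enumerate}
The equivalence also holds if~$D$ in~3) ranges over all real diagonal
matrices.
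\end{Theorem}

The two forms of~3) are those in the original and the revised versions
of~\cite{OM}. We cover both by deriving the stronger form and using only the
weaker one.

\begin{IEEEproof}

\noindent 1)$\implies$3):
Let~$D$ be any real diagonal matrix, and let~$m=d_{kk}$ be its largest
diagonal entry. For all small~$h>0$ we have~$0\leq1+hd_{ii}\leq1+hm$ for
every~$i$. Thus~$(I_n+hD)x\preceq(1+hm)x$ for every~$x$, with equality
for~$x=e^k$. By~1),~$\|I_n+hD\|=1+hm$, so~$\mu(D)=m$.

\medskip
\noindent 3)$\implies$2):
Let~$D\in\DD$ and~$m:=\max_i\{d_{ii}\}$. The diagonal entries of~$mI_n-D$
lie in~$[0,m]$, so~\eqref{eq:shift} and~3)
give~$\mu(-D)=\mu(mI_n-D)-m\leq0$.

\medskip
\noindent 2)$\implies$4):
Take~$A=-I_n$. By~\eqref{eq:shift},~$\mu(A-D)=\mu(-D)-1<0$ for
all~$D\in\DD$.

\medskip
\noindent 4)$\implies$1):
Let~$x\preceq y$. Fix~$\varepsilon\in(0,1)$ and
put~$z:=(1-\varepsilon)x+\varepsilon y$. If~$y_i\neq0$
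then~$z_i/y_i\in[\varepsilon,1]$, and if~$y_i=0$ then~$z_i=0$. Hence
\[
y=z+\varepsilon Dz \quad\text{for some } D\in\DD .
\]
Since~$\mu(A-D)<0$, by~\eqref{eq:mu} there is an~$h>0$ such
that~$M:=I_n+h(A-D)$ has~$\|M\|\leq1$.
Substituting~$\varepsilon Dz=y-z$ in~$\varepsilon Mz$ gives
\begin{equation}\label{eq:key}
(\varepsilon+h)z=\varepsilon Mz+h(y-\varepsilon Az).
\end{equation}
By the triangle
inequality,~$(\varepsilon+h)|z|\leq\varepsilon|z|+h|y-\varepsilon Az|$, that
is,
\[
|z|\leq|y-\varepsilon Az| .
\]
Neither~$D$ nor~$h$ appears in this inequality. As~$\varepsilon\to0^+$ we
have~$z\to x$, and therefore~$|x|\leq|y|$.
\end{IEEEproof}

\begin{Remark}
Eq.~\eqref{eq:key} expresses~$z$ as a convex combination of~$Mz$, which is no
longer than~$z$, and a vector close to~$y$. The parameter~$\varepsilon$ does
two jobs. It moves~$x$ off the coordinate hyperplanes that do not
contain~$y$, so that~$D$ exists, and it makes the contribution of~$A$ vanish
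in the limit.
\end{Remark}

The next example shows the mechanism in a case where the four conditions
fail.

\begin{Example}
The norm~$|x|:=\max\{\abs(x_1+2x_2),\abs(x_1+3x_2)\}$ on~$\R^2$ is known to
induce a measure that is not admissible~\cite{WangLi,OM}. This can be seen
without computing the measure. The
vectors~$z:=\begin{bmatrix}5&-1\end{bmatrix}^\top$
and~$y:=\begin{bmatrix}5&-2\end{bmatrix}^\top$ satisfy~$z\preceq y$,
but~$|z|=3$ and~$|y|=1$. Here~$y=z+Dz$ with~$D=\diag(0,1)$, so for
every~$h>0$,
\[
|(I_2-hD)z|=|(1+h)z-hy|\geq(1+h)|z|-h|y|=3+2h .
\]
Thus~$\|I_2-hD\|\geq1+2h/3$, and~$\mu(-D)\geq2/3>0$.
\end{Example}

\subsection{Comparison with the earlier proof}

The three easy implications above are close to arguments in~\cite{OM}. The
first is the computation made there, with the required value of~$\|I_n+hD\|$
read off from the definition instead of being quoted from~\cite{Funderlic}.
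The shift by a multiple of~$I_n$, the choice~$A=-I_n$, and the idea of making
the damping large relative to~$A$ also appear in~\cite{OM}.

The saving comes from the last implication. In~\cite{OM}, condition~1) is
reached from~4) in three stages:
\begin{itemize}
\item 4)$\implies$2) uses the positive homogeneity and continuity of~$\mu$,
and a limit;
\item 2)$\implies$3) uses the shift rule, and the fact that~$\mu$ bounds the
real parts of the eigenvalues;
\item 3)$\implies$1) uses the logarithm of a diagonal matrix, the
bound~$\|\exp(B)\|\leq\exp(\mu(B))$, a second limit, and Funderlic's theorem
that a norm is orthant-monotonic exactly when~$\|D\|=\max_i\{d_{ii}\}$ for
all~$D\in\DD$.
\end{itemize}
The identity~\eqref{eq:key}, followed by one limit, replaces all three
stages. Of the tools in this list only the shift rule remains, and it is used
only in the two one-line implications.

\section{Conclusion}\label{sec:conc}

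We gave a proof from the definitions of the Ofir--Margaliot characterization
of admissible matrix measures on~$\R^n$. It rests on the fact that diagonal
damping can be chosen to point from a vector directly away from any
coordinatewise stretching of that vector.

In the implication 4)$\implies$1), the diagonal structure serves only to
solve~$y=z+\varepsilon Dz$ for~$D$. It may therefore be of interest to apply
the same argument to other cones of damping matrices, such as the
block-diagonal positive semidefinite matrices that model cross-diffusion
within groups of species.

\begin{thebibliography}{10}

\bibitem{Cross}
G.~W. Cross, ``Three types of matrix stability,'' \emph{Linear Algebra
Appl.}, vol.~20, pp. 253--263, 1978.

\bibitem{Davydov}
A.~Davydov, S.~Jafarpour, A.~V. Proskurnikov, and F.~Bullo, ``Non-Euclidean
monotone operator theory and applications,'' arXiv:2303.11273.

\bibitem{DesoerHaneda}
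C.~A. Desoer and H.~Haneda, ``The measure of a matrix as a tool to analyze
computer algorithms for circuit analysis,'' \emph{IEEE Trans. Circuit
Theory}, vol.~19, no.~5, pp. 480--486, 1972.

\bibitem{Funderlic}
R.~Funderlic, ``Some characterizations of orthant monotonic norms,''
\emph{Linear Algebra Appl.}, vol.~28, pp. 77--83, 1979.

\bibitem{Gries}
D.~Gries, ``Characterizations of certain classes of norms,'' \emph{Numer.
Math.}, vol.~10, pp. 30--41, 1967.

\bibitem{Kushel}
O.~Y. Kushel, ``Unifying matrix stability concepts with a view to
applications,'' \emph{SIAM Review}, vol.~61, no.~4, pp. 643--729, 2019.

\bibitem{LumerPhillips}
G.~Lumer and R.~S. Phillips, ``Dissipative operators in a Banach space,''
\emph{Pacific J. Math.}, vol.~11, no.~2, pp. 679--698, 1961.

\bibitem{OM}
R.~Ofir and M.~Margaliot, ``Orthant-monotonic norms and admissible matrix
measures,'' arXiv:2605.24567, 2026. Originally titled ``Orthant-monotonic
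norms and additive D-stability.''

\bibitem{OM2}
R.~Ofir and M.~Margaliot, ``Contraction with respect to the maximum
subset-sum norm: theory and applications,'' arXiv:2612.34480, 2026.

\bibitem{WangLi}
L.~Wang and M.~Y. Li, ``Diffusion-driven instability in reaction--diffusion
systems,'' \emph{J. Math. Anal. Appl.}, vol. 254, no.~1, pp. 138--153, 2001.

\end{thebibliography}

\end{document}
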